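# Dimension-Free Resolution of Sketched Mixture Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Fourier sketch summarizes a mixture model by its characteristic function on a grid of N^d frequencies. In dimension one, it resolves centroids at distance Δ as soon as NΔ exceeds a constant. For r centroids separated by Δ in the ℓ∞ norm of dimension d, the best known guarantees require NΔ ≳ log min{d, r}. We prove that NΔ ≳ log log r suffices in every dimension. Under this condition, the windowed Fourier Gram matrix has smallest eigenvalue at least 1/(2r). The exponent of r is optimal, and a logarithmic separation is necessary for a bounded condition number. For Gaussian windows, the method gives a polynomial bound at every fixed separation. As a consequence, mixtures of spherical Gaussians with any constant ℓ∞ separation can be learned from polynomially many samples, whereas Euclidean separation must be of order √(log r). The proofs replace diagonal dominance with a contraction property of the von Neumann entropy.**

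## I. Introduction

Sketching estimates a mixture model from a fixed list of empirical Fourier moments [1], [2]. Gabet and Ferreira Da Costa [3] analyze this method on a uniform frequency grid in arbitrary dimension. They prove local convergence of preconditioned gradient descent when C_g(NΔ/2)^{−d}κ < 1/2, where κ is the dynamic range. The constant C_g hides a dependence on the dimension. This leaves a question that precedes any choice of algorithm: *how much resolution does the grid lose as d grows?*

The question amounts to an Ingham inequality [4], that is, a lower bound on an exponential sum in terms of its coefficients. For d = 1, the threshold is NΔ ≈ 1 [5]. In higher dimension, Kunis, Möller, Peter and von der Ohe [6] prove that the Vandermonde matrix has full rank when the degree times the separation exceeds 3 + 2 log d. At such separations, the bounds of [7] on its condition number are exponential in d. See also [8], [9]. Diagonal dominance gives the alternative condition NΔ ≳ log r. The algorithm of Huang and Kakade [10], which assumes only Euclidean separation, also has logarithmic factors in its cutoff frequency.

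A related barrier is known for Gaussian mixtures. Regev and Vijayaraghavan [11] show that Euclidean separation o(√(log r)) can force superpolynomial sample complexity. When the means lie exactly on a known Boolean cube, noisy population recovery [12], [13] avoids this barrier. Those arguments use the discreteness of the cube.

### A. Contributions and Organization of the Paper

Theorem 1 is an Ingham inequality that holds for NΔ ≳ log log r and does not involve the dimension. When r and d are polynomially related, this reduces the required value of NΔ exponentially. Proposition 1 shows that the loss in the inequality is essentially optimal. Theorem 2 treats Gaussian windows at every separation. Theorems 3 and 4 give finite-sample guarantees for the sketch and for Gaussian mixtures.

The proofs write the energy of an exponential sum as the overlap of two density matrices. We show that windowing contracts their relative entropy of coherence [14] at a rate independent of d. We borrow the subadditivity of entropy increments [15], the Holley–Stroock comparison [16], and a comparison of entropy Hessians in the spirit of [17]. Section V-A adapts the derivation of reverse hypercontractivity from a modified logarithmic Sobolev inequality [18], [19].

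Section II describes the model and Section III states the results. Theorem 1 is proved in Section IV and the other results in Section V. Section VI concludes.

### B. Notation and Definitions

We write $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and measure distances on it with wrap-around. Points of $\mathbb T^d$ or $\mathbb R^d$ are *Δ-separated* if their pairwise $\ell_\infty$ distances are at least Δ. For matrices, $\|\cdot\|_1$ is the trace norm and $\operatorname{diag}\rho$ is the diagonal part of ρ. Logarithms are natural and $r\ge2$. The letters $C,C_0,\dots,C_3$ denote positive absolute constants, which we do not optimize.

## II. Sketched Mixture Learning

### A. Problem Formulation

Let g be a known density on $\mathbb R^d$. We observe m independent samples $\boldsymbol x_1,\dots,\boldsymbol x_m$ of $\mu(\boldsymbol\theta^\star)$, where

$$\mu(\boldsymbol\theta)=\sum_{j=1}^r a_j\,g(\cdot-\boldsymbol\tau_j),\qquad \boldsymbol\theta=(\boldsymbol a,\boldsymbol\tau).$$

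With $N=2n+1$ and $\Omega=\{-n,\dots,n\}^d$, the sketch is

$$\Phi(\boldsymbol k)=\frac1m\sum_{l=1}^m e^{-2i\pi\langle\boldsymbol k,\boldsymbol x_l\rangle},\qquad\boldsymbol k\in\Omega .$$

Its mean is $\widehat g(\boldsymbol k)\sum_ja_j^\star e^{-2i\pi\langle\boldsymbol k,\boldsymbol\tau_j^\star\rangle}$. When working with the sketch, we therefore view the centroids as points of $\mathbb T^d$.

### B. Learning with a Window

For integers $L\ge2$ and $t\ge1$, define

$$K_{L,t}(\boldsymbol x)=\prod_{p=1}^d\left(\frac{\sin\pi Lx_p}{L\sin\pi x_p}\right)^{2t}=\sum_{\boldsymbol k}w_{L,t}(\boldsymbol k)\,e^{2i\pi\langle\boldsymbol k,\boldsymbol x\rangle}.$$

The window $w_{L,t}$ is a probability vector supported on $\|\boldsymbol k\|_\infty\le t(L-1)$. Given a window w on Ω, and assuming that $\widehat g$ does not vanish on Ω, we consider the loss

$$\mathcal L(\boldsymbol\theta)=\frac12\sum_{\boldsymbol k\in\Omega}w(\boldsymbol k)\Big|\frac{\Phi(\boldsymbol k)}{\widehat g(\boldsymbol k)}-\sum_ja_je^{-2i\pi\langle\boldsymbol k,\boldsymbol\tau_j\rangle}\Big|^2.\tag{1}$$

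The choice $w\propto|\widehat g|^2$ gives the loss of [3].

## III. Analysis of the Resolution

### A. Metrics of Analysis

For a positive definite kernel K and a measure $\nu=\sum_jc_j\delta_{\boldsymbol\tau_j}$ with $\boldsymbol c\in\mathbb C^r$, let

$$\|\nu\|_K^2=\sum_{j,l}c_j\overline{c_l}\,K(\boldsymbol\tau_j-\boldsymbol\tau_l).$$

For $K=K_{L,t}$, this equals $\sum_{\boldsymbol k}w_{L,t}(\boldsymbol k)|\widehat\nu(\boldsymbol k)|^2$. Classical Ingham inequalities compare it with $\|\boldsymbol c\|_2^2$. We compare it with $\|\boldsymbol c\|_1^2/r$. Since $\|\boldsymbol c\|_1\ge\|\boldsymbol c\|_2$, this also bounds the smallest eigenvalue of the Gram matrix $[K(\boldsymbol\tau_j-\boldsymbol\tau_l)]_{j,l}$.

### B. Dimension-Free Ingham Inequalities

**Theorem 1 (Frequency grid).** *Let $\boldsymbol\tau_1,\dots,\boldsymbol\tau_r\in\mathbb T^d$ be Δ-separated. Let $L\ge1/\Delta$ and $t\ge C_1\log\log(8r)$ be integers. Then, for every $\boldsymbol c\in\mathbb C^r$,*

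$$\sum_{\boldsymbol k}w_{L,t}(\boldsymbol k)\Big|\sum_{j=1}^rc_je^{-2i\pi\langle\boldsymbol k,\boldsymbol\tau_j\rangle}\Big|^2\ \ge\ \frac{\|\boldsymbol c\|_1^2}{2r}.\tag{2}$$

*In particular, the matrix $[e^{-2i\pi\langle\boldsymbol k,\boldsymbol\tau_j\rangle}]_{\boldsymbol k\in\Omega,\,j\le r}$ has full column rank whenever $n\Delta\ge\lceil C_1\log\log(8r)\rceil$.*

Even for orthonormal exponentials, the best constant in (2) is 1/r. The resulting eigenvalue bound is also nearly optimal.

**Proposition 1 (Converse).** *Let $\Delta\le1/4$ and $r\le d+1$. For every probability vector w on Ω, there is a measure ν with r atoms, which are Δ-separated, such that $\|\boldsymbol c\|_2\ge1$ and*

$$\sum_{\boldsymbol k\in\Omega}w(\boldsymbol k)|\widehat\nu(\boldsymbol k)|^2\le\frac{e^{8N\Delta}}{r-1}.$$

Thus, in this range and at the separation of Theorem 1, the best worst-case eigenvalue is 1/r up to a power of log r. Taking r = d + 1 shows that a bounded condition number requires NΔ ≳ log d, whatever the window. No argument based on diagonal dominance can therefore reach the regime of Theorem 1.

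When the hard frequency cutoff is replaced by Gaussian decay, no minimal value of Δ is needed.

**Theorem 2 (Gaussian window).** *Let $\boldsymbol\tau_1,\dots,\boldsymbol\tau_r\in\mathbb R^d$ be Δ-separated. For every $s>0$ and $\boldsymbol c\in\mathbb C^r$,*

$$\sum_{j,l}c_j\overline{c_l}\,e^{-s\|\boldsymbol\tau_j-\boldsymbol\tau_l\|_2^2}\ \ge\ r^{-\coth(s\Delta^2/C_2)}\,\|\boldsymbol c\|_1^2 .$$

At fixed $s\Delta^2$, the classical bounds for Gaussian kernel matrices [20] decay at least exponentially with d.

### C. Guarantees under a Finite Number of Samples

**Theorem 3 (Learning from the sketch).** *Let the centroids of $\boldsymbol\theta^\star$ be Δ-separated in $\mathbb T^d$. Set $L=\lceil2/\Delta\rceil$, $t=\lceil C_1\log\log(16r)\rceil$ and $w=w_{L,4t}$, and assume $n\Delta\ge8t$. For $\delta\in(0,1)$, define*

$$\Gamma=\sum_{\boldsymbol k}\frac{w(\boldsymbol k)}{|\widehat g(\boldsymbol k)|^2},\qquad\eta=\sqrt{\Gamma/m}\,\Big(1+\sqrt{2\log(1/\delta)}\Big).$$

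*Let $\widehat{\boldsymbol\theta}$ minimize (1) over $\boldsymbol a\in[0,1]^r$ and Δ-separated centroids. If $a^\star_{\min}>54r^2\eta$, then with probability at least $1-\delta$, after relabeling,*

$$|\widehat a_j-a_j^\star|\le144\,r^2\eta,\qquad\|\widehat{\boldsymbol\tau}_j-\boldsymbol\tau^\star_j\|_\infty\le\frac{6r\eta}{a^\star_j}\,\Delta\qquad\text{for all }j.$$

The separation condition involves neither d nor κ. The dimension enters only through the deconvolution cost Γ, which can be exponential in d for wide components. For Gaussian components, an estimator that uses the samples themselves avoids this cost.

**Theorem 4 (Gaussian mixtures).** *Let g be the standard Gaussian density on $\mathbb R^d$, let $\Delta>0$, and set $R=r^{C_3(1+\Delta^{-2})}$. Let $\boldsymbol\theta,\boldsymbol\theta'$ be r-component mixtures, each with Δ-separated means in $\mathbb R^d$. After relabeling,*

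$$\max_j\ \max\big\{|a_j-a_j'|,\ \|\boldsymbol\tau_j-\boldsymbol\tau_j'\|_2\big\}\le\frac R{a_{\min}}\,\|\mu(\boldsymbol\theta)-\mu(\boldsymbol\theta')\|_{L^1}^{1/16},\tag{3}$$

*provided the right-hand side is less than 1. Consequently, $\widetilde O\big(rd\,(R/(\varepsilon a_{\min}))^{32}\big)$ samples suffice to estimate all the parameters within $\varepsilon<1$, with probability at least 2/3.*

For every fixed Δ > 0, this sample size is polynomial in $r$, $d$, $1/\varepsilon$ and $1/a_{\min}$.

## IV. Proof of Theorem 1

A *state* is an r × r positive semidefinite matrix of trace one. For states, let

$$S(\rho)=-\operatorname{tr}\rho\log\rho,\qquad D(\rho\|\omega)=\operatorname{tr}\rho(\log\rho-\log\omega).$$

We use the following standard facts [21], [22].

- S is continuous and concave, D is jointly convex, and both are invariant under unitary conjugation.
- Pinsker's inequality: $D(\rho\|\omega)\ge\frac12\|\rho-\omega\|_1^2$.
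- The Fuchs–van de Graaf inequality: $\|\sqrt\rho\sqrt\omega\|_1\ge1-\frac12\|\rho-\omega\|_1$.

The *coherence* of ρ is

$$\mathcal C(\rho)=S(\operatorname{diag}\rho)-S(\rho)=D(\rho\,\|\operatorname{diag}\rho).$$

Fix representatives of the centroids in $\mathbb R^d$. Let $U_p(\xi)$ be the diagonal matrix with entries $e^{2i\pi\xi\tau_{j,p}}$. For a probability measure u on $\mathbb R$, define

$$\mathcal E_p^u\rho=\int U_p(\xi)\,\rho\,U_p(\xi)^{\mathsf H}\,du(\xi).$$

This map multiplies the entry (j, l) by $\int e^{2i\pi\xi(\tau_{j,p}-\tau_{l,p})}du(\xi)$. All these maps therefore commute and preserve the diagonal. Let $h_L$ be the uniform law on $\{0,\dots,L-1\}$, and set $\mathcal E=\mathcal E_1^{h_L}\cdots\mathcal E_d^{h_L}$.

**Lemma 1 (Contraction of the coherence).** *If the centroids are 1/L-separated in $\mathbb T^d$, then every state satisfies*

$$\mathcal C(\mathcal E\rho)\le\frac{C_0}{C_0+1}\,\mathcal C(\rho).$$

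We prove the lemma by comparing $h_L$, one coordinate at a time, with a law of unbounded support that removes all coherence.

### A. Entropy Increments

Define

$$\chi_p(u;\rho)=S(\mathcal E_p^u\rho)-S(\rho)=\int D\big(U_p(\xi)\rho U_p(\xi)^{\mathsf H}\,\big\|\,\mathcal E_p^u\rho\big)\,du(\xi).\tag{4}$$

We write χ(u) when p and ρ are fixed. This quantity is nonnegative, concave in u, and invariant under translations of u.

**Lemma 2.** *For probability measures u and v:*

1. *If $u\le Av$, then $\chi(u)\le A\chi(v)$.*
2. *For every coordinate $p'$, $\chi_p(u;\mathcal E_{p'}^v\rho)\le\chi_p(u;\rho)$.*
3. *$\chi(u)\le\chi(u*v)\le\chi(u)+\chi(v)$.*
4. *For $\epsilon\in[0,1]$, $\chi((1-\epsilon)u+\epsilon v)\le\chi(u)+28\sqrt\epsilon\,\chi\big(\frac{u+v}2\big)$.*

*Proof.* For item 1, write $v=A^{-1}u+(1-A^{-1})u'$ and use concavity and nonnegativity. Item 2 follows from (4) and joint convexity, because $\mathcal E_{p'}^v$ averages conjugations by unitaries that commute with $U_p(\xi)$. Item 3 follows from item 2 and the identity $\chi(u*v)=\chi(u)+\chi_p(v;\mathcal E_p^u\rho)$.

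For item 4, let $f(s)=\chi((1-s)u+sv)$, $B=\mathcal E_p^v\rho-\mathcal E_p^u\rho$ and $\rho_s=\mathcal E_p^u\rho+sB$. Restrict all matrices to the range of $\rho_{1/2}$. For $0<s<1$,

$$\phi(s):=-f''(s)=\int_0^\infty\operatorname{tr}\big[B(\rho_s+y)^{-1}B(\rho_s+y)^{-1}\big]\,dy .$$

As a function of $\rho_s$, this expression is homogeneous of degree −1 and nonincreasing in the semidefinite order. Since $2s(1-s)\rho_{1/2}\preceq\rho_s\preceq2\rho_{1/2}$, we get

$$\frac{\phi(1/2)}2\le\phi(s)\le\frac{\phi(1/2)}{2s(1-s)}.$$

With $G(\epsilon,s)=\min\{s(1-\epsilon),\epsilon(1-s)\}$, we have

$$f(\epsilon)=(1-\epsilon)f(0)+\epsilon f(1)+\int_0^1G(\epsilon,s)\phi(s)\,ds .$$

Taking $\epsilon=1/2$ gives $f(1)\le2f(1/2)$ and $\phi(1/2)\le16f(1/2)$. For general ε, the bound $G\le\sqrt{\epsilon s(1-s)}$ shows that the integral is at most $\frac\pi2\sqrt\epsilon\,\phi(1/2)$. Hence $f(\epsilon)\le f(0)+(2+8\pi)\sqrt\epsilon\,f(1/2)$. ∎

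### B. Comparison with an Ideal Window

Fix a smooth function $\psi\ge0$ with compact support in $(-\frac12,\frac12)$ and $\|\psi\|_{L^2}=1$. Let $\varphi=|\widehat\psi|^2$. Then $\widehat\varphi(0)=1$, and $\widehat\varphi$ vanishes outside (−1, 1). Set $q(k)=\varphi(k/L)/L$ for $k\in\mathbb Z$. Poisson summation gives

$$\sum_kq(k)e^{2i\pi kx}=\sum_{\ell\in\mathbb Z}\widehat\varphi(L(\ell-x)).\tag{5}$$

So q is a probability measure, and (5) vanishes when $\operatorname{dist}(x,\mathbb Z)\ge1/L$.

**Lemma 3.** *For every $L\ge2$, every coordinate and every state, $\chi(q)\le C_0\,\chi(h_L)$.*

*Proof.* Let $\ell\ge2$. The law $h_\ell*h_\ell*h_\ell$ is symmetric and unimodal on $\{0,\dots,3\ell-3\}$. At $k_0=\lfloor\ell/2\rfloor-1$, it equals $\binom{k_0+2}2\ell^{-3}\ge1/(12\ell)$. It is thus at least $1/(12\ell)$ on the 2ℓ consecutive integers starting at $k_0$. Items 1 and 3 of Lemma 2 give

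$$\chi(h_{2\ell})\le18\,\chi(h_\ell).$$

If u is supported in ℓ consecutive integers, then $u*h_\ell$ is at most twice a translate of $h_{2\ell}$, so $\chi(u)\le2\chi(h_{2\ell})$. Therefore

$$\chi(u)\le2\cdot18^{j+2}\chi(h_L)\quad\text{whenever }\operatorname{supp}u\subset\{k\in\mathbb Z:|k|<2^jL\}.\tag{6}$$

For $j\ge0$, let $q_j$ be q conditioned on $|k|<2^jL$. Then $q_{j+1}=(1-\epsilon_j)q_j+\epsilon_jv_j$, where $v_j$ is supported on $|k|<2^{j+1}L$ and

$$\epsilon_j\le q(|k|\ge2^jL)\le C\,2^{-10j}.$$

The last bound is uniform in L because φ is a Schwartz function. By item 4 and (6),

$$\chi(q_{j+1})\le\chi(q_j)+56\sqrt C\;32^{-j}\,18^{j+3}\,\chi(h_L).$$

These increments are summable, $\chi(q_0)$ is bounded by (6), and $\chi(q_j)\to\chi(q)$ by continuity of S. ∎

### C. End of the Proof

*Proof of Lemma 1.* Any two centroids differ by at least 1/L, modulo one, in some coordinate. By (5), $\mathcal E_1^q\cdots\mathcal E_d^q\rho=\operatorname{diag}\rho$. Telescoping the entropy, then applying item 2 and Lemma 3, gives

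$$\mathcal C(\rho)\le\sum_{p=1}^d\chi_p(q;\rho)\le C_0\sum_{p=1}^d\chi_p(h_L;\rho).\tag{7}$$

Let $\rho^{(0)}=\rho$ and $\rho^{(p)}=\mathcal E_p^{h_L}\rho^{(p-1)}$. By item 2 again,

$$\chi_p(h_L;\mathcal E\rho)\le\chi_p(h_L;\rho^{(p-1)})=S(\rho^{(p)})-S(\rho^{(p-1)}).$$

Applying (7) to $\mathcal E\rho$ and summing over p yields

$$\mathcal C(\mathcal E\rho)\le C_0\big(S(\mathcal E\rho)-S(\rho)\big)=C_0\big(\mathcal C(\rho)-\mathcal C(\mathcal E\rho)\big).\qquad∎$$

We now prove (2). Discard the centroids with $c_j=0$ and normalize $\|\boldsymbol c\|_1=1$. Set $b_j=\sqrt{|c_j|}$ and $b_j'=c_j/b_j$, and consider the rank-one states

$$\rho=\boldsymbol b'\boldsymbol b'^{\mathsf H},\qquad\omega=\boldsymbol b\boldsymbol b^{\mathsf H}.\tag{8}$$

Both have the same diagonal part P, with entries $|c_j|$, and both have coherence $S(P)\le\log r$.

The t-th power $\mathcal E^t$ multiplies entrywise by a Hermitian matrix M with $|M_{jl}|^2=K_{L,t}(\boldsymbol\tau_j-\boldsymbol\tau_l)$. Writing $\rho'=\mathcal E^t\rho$ and $\omega'=\mathcal E^t\omega$, we obtain

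$$\operatorname{tr}(\rho'\omega')=\sum_{j,l}|M_{jl}|^2c_j\overline{c_l}=\|\nu\|_{K_{L,t}}^2.\tag{9}$$

For $C_1$ large enough, Lemma 1 bounds both $D(\rho'\|P)$ and $D(\omega'\|P)$ by

$$\Big(\frac{C_0}{C_0+1}\Big)^t\log r\le\frac1{32}.$$

By Pinsker's inequality, each of the two states is within 1/4 of P in trace norm. Thus $\|\sqrt{\rho'}\sqrt{\omega'}\|_1\ge3/4$. By Cauchy–Schwarz on the singular values,

$$\operatorname{tr}(\rho'\omega')=\|\sqrt{\rho'}\sqrt{\omega'}\|_F^2\ge\frac9{16r},$$

which proves (2). For the rank statement, take $L=\lceil1/\Delta\rceil$ and $t=\lceil C_1\log\log(8r)\rceil$, so that $t(L-1)\le t/\Delta\le n$. ∎

## V. Proofs of the Remaining Results

### A. Proof of Theorem 2

The statement is invariant under rescalings that preserve $s\Delta^2$. We may therefore assume that $\Delta=1/L$ for an integer L, and that the points lie in a cube of side 1/2. They are then 1/L-separated on the torus, so (7) applies.

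Let $\mathcal G_y$ multiply the entry (j, l) by $e^{-y\|\boldsymbol\tau_j-\boldsymbol\tau_l\|_2^2}$. This semigroup has generator $\mathcal A=\sum_p\partial_p^2$, where $\partial_p\rho=i[X_p,\rho]$ and $X_p$ is diagonal with entries $\tau_{j,p}$. For a positive definite state, define

$$I(\rho)=\frac d{dy}S(\mathcal G_y\rho)\Big|_{y=0}=\sum_p\operatorname{tr}(\partial_p\rho\ \partial_p\log\rho).$$

Convolving $h_L$ with the uniform law on [0, 1] gives the uniform law on [0, L], which is at most $5\,\mathcal N(0,L^2)$. By Lemma 2, for every integer $\ell\ge1$,

$$\chi_p(h_L)\le5\,\chi_p(\mathcal N(0,L^2))\le5\ell\,\chi_p(\mathcal N(0,L^2/\ell)).$$

Summing over p, letting $\ell\to\infty$ and using (7), we obtain

$$I(\rho)\ge\alpha\,\mathcal C(\rho),\qquad\alpha=\frac{\Delta^2}{10\pi^2C_0}.\tag{10}$$

**Lemma 4 (Reversed relative entropy).** *For every positive definite state ρ and every $T>0$,*

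$$D(\operatorname{diag}\rho\,\|\,\mathcal G_T\rho)\le\frac{\mathcal C(\rho)}{e^{\alpha T}-1}.$$

*Proof.* For $0\le y<T$, set

$$\beta(y)=\frac1{e^{\alpha(T-y)}-1},\qquad z(y)=\int_0^y(1+2\beta).$$

Then $\beta'=\alpha\beta(1+\beta)$, and $z(y)\to\infty$ as $y\to T$. Put $A=\mathcal G_{z(y)}\rho$ and $B=\mathcal G_y\rho$.

Evaluate the Hessian of D at (A, B) in the direction $(\lambda\partial_pA,\partial_pB)$ and sum over p. By joint convexity,

$$\lambda^2I-2\lambda J+Q\ge0\qquad\text{for all }\lambda\in\mathbb R.\tag{11}$$

Here $I=I(A)$, $J=\sum_p\operatorname{tr}(\partial_pA\ \partial_p\log B)$, and Q is the sum of the second derivatives in B alone.

The derivative of D in its first argument along $\mathcal AA$ is

$$\operatorname{tr}\big[(\mathcal AA)(\log A-\log B)\big]=J-I.$$

Moreover, D is unchanged when both arguments are conjugated by $e^{i\xi X_p}$. Differentiating this identity twice in ξ and summing over p shows that the derivative of D along $(\mathcal AA,\mathcal AB)$ is $-(I-2J+Q)$. The derivative in the second argument along $\mathcal AB$ is therefore $J-Q$. Using (11) with $\lambda=1+\beta$,

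$$\frac d{dy}D(A\|B)=(1+2\beta)(J-I)+J-Q\le\beta^2I .$$

Since $\frac d{dy}\mathcal C(A)=-(1+2\beta)I$, inequality (10) gives

$$\frac d{dy}\big[D(A\|B)+\beta\,\mathcal C(A)\big]\le\beta(1+\beta)\big(\alpha\,\mathcal C(A)-I\big)\le0 .$$

Hence $D(A\|B)\le\beta(0)\,\mathcal C(\rho)$. As $y\to T$, we have $A\to\operatorname{diag}\rho$ and $B\to\mathcal G_T\rho$. ∎

Take the states (8), and let $T=s/2$, $\rho'=\mathcal G_T\rho$ and $\omega'=\mathcal G_T\omega$. Gaussian kernel matrices on distinct points are positive definite, so $\mathcal G_y\rho$ and $\mathcal G_y\omega$ are positive definite for $y>0$. Applying Lemma 4 to them and letting $y\to0$ extends the lemma to ρ and ω.

We now use the Golden–Thompson inequality $\operatorname{tr}(e^He^{H'})\ge\operatorname{tr}e^{H+H'}$ and the Gibbs inequality $\log\operatorname{tr}e^H\ge\operatorname{tr}(PH)+S(P)$, both for Hermitian matrices [22]. They give

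$$\begin{aligned}\log\operatorname{tr}(\rho'\omega')&\ge\operatorname{tr}P(\log\rho'+\log\omega')+S(P)\\&=-S(P)-D(P\|\rho')-D(P\|\omega')\\&\ge-S(P)\coth(\alpha T/2).\end{aligned}$$

As in (9), $\operatorname{tr}(\rho'\omega')$ is the left-hand side of the theorem. Since $S(P)\le\log r$, the result holds with $C_2=40\pi^2C_0$. ∎

### B. Proof of Proposition 1

We use the extremal property behind the Dolph–Chebyshev window [23]. Let f be a real trigonometric polynomial of degree at most n with $|f|\le1$ on $\{x\in\mathbb T:|x|\ge\Delta\}$. Its even part is a polynomial of degree at most 2n in $\cos\pi x$, bounded by one on $[-\cos\pi\Delta,\cos\pi\Delta]$. With $T_{2n}$ the Chebyshev polynomial, it follows that

$$|f(0)|\le T_{2n}(1/\cos\pi\Delta)\le e^{4N\Delta}.$$

By the Hahn–Banach theorem, there is a real measure γ on $\{|x|\ge\Delta\}$ with total variation $V\le e^{4N\Delta}$ and $\widehat\gamma(k)=1$ for $|k|\le n$.

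Draw $x_1,\dots,x_{r-1}$ independently from $|\gamma|/V$, and let $s_p$ be the sign of γ at $x_p$. Define

$$\nu=\delta_{\boldsymbol0}-\frac V{r-1}\sum_{p=1}^{r-1}s_p\,\delta_{x_p\boldsymbol e_p}.$$

Its atoms are Δ-separated. For every $\boldsymbol k\in\Omega$, the variable $\widehat\nu(\boldsymbol k)$ has mean zero and variance at most $V^2/(r-1)$. Averaging against w shows that some realization satisfies the claim. ∎

### C. Proof of Theorem 3

The difference of two separated measures need not be separated. The next lemma handles this by isolating one pair of atoms at a time.

**Lemma 5 (Matching).** *Let K be a real positive definite kernel with $K(\boldsymbol0)=1$. Suppose that its Gram matrix on every Δ/2-separated set of at most r + 1 points has smallest eigenvalue at least 1/Λ. Let ν and ν′ be nonnegative measures, each supported on r points that are Δ-separated, and set $\zeta=\|\nu-\nu'\|_{K^4}$.*

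*If ν has an atom $\boldsymbol x$ of weight $a>3\Lambda^2\zeta$, then ν′ has a unique atom $\boldsymbol y$ with $\|\boldsymbol x-\boldsymbol y\|_\infty<\Delta/2$. With $a'$ its weight,*

$$\sqrt{1-K^4(\boldsymbol x-\boldsymbol y)}\le\Lambda\zeta/a,\qquad|a-a'|\le8\Lambda^2\zeta .$$

*Proof.* Note that $\Lambda\ge1$. Write $K(\boldsymbol x-\boldsymbol y)=\langle\psi_{\boldsymbol x},\psi_{\boldsymbol y}\rangle$ with real unit vectors. The eigenvalue bound provides vectors $f,f'$ of squared norm at most Λ with the following properties:

- $\langle f,\psi_{\boldsymbol x}\rangle=\langle f',\psi_{\boldsymbol x}\rangle=1$.
- f is orthogonal to $\psi_{\boldsymbol z}$ for every other atom $\boldsymbol z$ of ν.
- f′ is orthogonal to $\psi_{\boldsymbol z}$ for every atom $\boldsymbol z$ of ν′ with $\|\boldsymbol z-\boldsymbol x\|_\infty\ge\Delta/2$.

By separation, the last condition covers all the atoms of ν′ except at most one, which we call $\boldsymbol y$.

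Let $\Psi_{\boldsymbol z}=\psi_{\boldsymbol z}\otimes\psi_{\boldsymbol z}$, so that $\zeta=\|\int\Psi_{\boldsymbol z}\otimes\Psi_{\boldsymbol z}\,d(\nu-\nu')\|$. Contracting the first factor with $f\otimes f'$ gives

$$\|a\Psi_{\boldsymbol x}-a'\lambda\Psi_{\boldsymbol y}\|\le\Lambda\zeta,\qquad\lambda=\langle f\otimes f',\Psi_{\boldsymbol y}\rangle .$$

The atom $\boldsymbol y$ must exist because $a>\Lambda\zeta$. Projecting orthogonally to $\Psi_{\boldsymbol y}$ gives the first bound.

Next, $\|\Psi_{\boldsymbol x}-\Psi_{\boldsymbol y}\|^2=2(1-K^2)\le2(\Lambda\zeta/a)^2$. It follows that

$$|\lambda-1|\le\sqrt2\Lambda^2\zeta/a<\tfrac12,\qquad|a-a'\lambda|\le(1+\sqrt2)\Lambda\zeta .$$

The second bound follows from $\lambda|a-a'|\le|a-a'\lambda|+a|\lambda-1|$. ∎

Distinct atoms of ν receive distinct partners, again by separation. If the lemma applies to all r atoms, it therefore defines a relabeling.

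To prove Theorem 3, view $\Phi/\widehat g$ as an average of m independent vectors of norm $\sqrt\Gamma$ in $\ell_2(w)$. The distance from this average to its mean is $\sqrt{2\mathcal L(\boldsymbol\theta^\star)}$, whose expectation is at most $\sqrt{\Gamma/m}$. By the bounded differences inequality, it is at most η with probability at least 1 − δ.

Take $K=K_{L,t}$, so that $K^4=K_{L,4t}$. By Theorem 1, Lemma 5 applies with $\Lambda=3r\ge2(r+1)$. Since $\mathcal L(\widehat{\boldsymbol\theta})\le\mathcal L(\boldsymbol\theta^\star)$, the true and estimated mixing measures satisfy $\zeta\le2\eta$. This gives the bound on the weights.

For the centroids, use the elementary inequality

$$1-\Big(\frac{\sin\pi Lx}{L\sin\pi x}\Big)^2\ge\min\{L^2x^2,\tfrac14\},\qquad|x|\le\tfrac12 .$$

It gives $1-K^4(\boldsymbol u)\ge\|\boldsymbol u\|_\infty^2/\Delta^2$ whenever $\|\boldsymbol u\|_\infty<\Delta/2$, and Lemma 5 concludes. ∎

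### D. Proof of Theorem 4

A direct comparison of the $L^1$ and $L^2$ norms loses a factor exponential in d. We avoid this loss by analytic continuation of a Gaussian rotation.

Let $\delta=\|\mu(\boldsymbol\theta)-\mu(\boldsymbol\theta')\|_{L^1}$. Fix j and translate so that $\boldsymbol\tau_j=\boldsymbol0$. List the 2r means as $\boldsymbol z_l$, with signed weights $c_l\in[-1,1]$, and define the entire function

$$F(\boldsymbol y)=\sum_{l=1}^{2r}c_l\exp\big(\boldsymbol z_l^\top\boldsymbol y-\|\boldsymbol z_l\|_2^2/2\big),\qquad\boldsymbol y\in\mathbb C^d.$$

Let $Y,Y'$ be independent standard Gaussian vectors. Then $\mathbb E|F(Y)|=\delta$. Set

$$M(v)=\mathbb E\,|F(Y\cosh v+iY'\sinh v)|^{1/4}.$$

By rotation invariance of (Y, Y′),

$$M(v)=\mathbb E\int_0^{2\pi}\big|F\big(Y\cos(u+iv)+Y'\sin(u+iv)\big)\big|^{1/4}\frac{du}{2\pi}.$$

Hardy's convexity theorem [24] states that the integral means of a holomorphic function on an annulus are log-convex in the logarithm of the radius. The inner integral is thus log-convex in v. By Hölder's inequality, so is M.

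Jensen's inequality gives $M(0)\le\delta^{1/4}$. For $0\le\sigma\le2$ and any $\boldsymbol z\in\mathbb R^d$,

$$\mathbb E\exp\Big(\tfrac14\big(\sigma\boldsymbol z^\top Y-\|\boldsymbol z\|_2^2/2\big)\Big)=e^{(\sigma^2-4)\|\boldsymbol z\|_2^2/32}\le1.\tag{12}$$

Let $v_1>0$ satisfy $\cosh v_1=2$. Subadditivity of $x\mapsto x^{1/4}$ and (12) give $M(v_1)\le2r$. Hence

$$M(v_1/2)=\mathbb E\big|F\big(\sqrt{3/2}\,Y+iY'/\sqrt2\big)\big|^{1/4}\le\sqrt{2r}\,\delta^{1/8}.$$

Define the tilted weights $\tilde c_l=c_l\exp(\sqrt{3/2}\,\boldsymbol z_l^\top Y-\|\boldsymbol z_l\|_2^2/2)$. Let $\boldsymbol u$ be the mean of $\boldsymbol\theta'$ with $\|\boldsymbol u\|_\infty<\Delta/2$, if there is one. Consider the three conditions

$$\|\tilde{\boldsymbol c}\|_1^{1/4}\le6r,\qquad\mathbb E_{Y'}\Big|\sum_l\tilde c_le^{i\boldsymbol z_l^\top Y'/\sqrt2}\Big|^{1/4}\le6r\,\delta^{1/8},\qquad|\boldsymbol u^\top Y|\le2\|\boldsymbol u\|_2 .$$

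By (12) and Markov's inequality, they fail with probabilities at most 1/3, 1/3 and 1/4. Fix a value of Y for which they all hold. The first two conditions imply

$$\zeta^2:=\sum_{l,l'}\tilde c_l\tilde c_{l'}e^{-\|\boldsymbol z_l-\boldsymbol z_{l'}\|_2^2/4}=\mathbb E_{Y'}\Big|\sum_l\tilde c_le^{i\boldsymbol z_l^\top Y'/\sqrt2}\Big|^2\le(6r)^8\delta^{1/8}.$$

Apply Lemma 5 to the two tilted measures, with $K(\boldsymbol x)=e^{-\|\boldsymbol x\|_2^2/16}$. By Theorem 2 and $\coth x\le1+1/x$, we may take $\Lambda=(r+1)^{1+64C_2/\Delta^2}$. Tilting leaves the weight $a_j$ at the origin unchanged. For $C_3$ large enough, the hypothesis of (3) gives $a_j>3\Lambda^2\zeta$.

The lemma shows that $\boldsymbol u$ exists and that $\|\boldsymbol u\|_2\le3\Lambda\zeta/a_j\le1$. The tilted weight of $\boldsymbol u$ is $a'e^v$, where $a'\le1$ is its original weight and $|v|\le3\|\boldsymbol u\|_2$. Therefore

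$$|a_j-a'|\le8\Lambda^2\zeta+|e^v-1|\le C\Lambda^2\zeta/a_j .$$

Since j was arbitrary, (3) follows for $C_3$ large enough.

Finally, a mixture of r axis-aligned Gaussians can be estimated within $L^1$ error δ from $\widetilde O(rd/\delta^2)$ samples, with probability at least 2/3 [25]. Output any Δ-separated r-component mixture within δ of this estimate. It is within 2δ of the truth, and (3) with $2\delta=(\varepsilon a_{\min}/R)^{16}$ gives the stated sample size. ∎

## VI. Conclusion

We have shown that a uniform Fourier sketch resolves r centroids at separation O(log log r)/N in every dimension, with a noise amplification polynomial in r. A logarithmic separation is needed only if one asks for a bounded condition number. The same entropy method shows that constant coordinate separation gives polynomial sample complexity for spherical Gaussian mixtures.

Two questions remain open. We do not know whether log log r can be replaced by a constant, and Theorem 1 does not improve on [6] when r is exponential in d. Also, Theorems 3 and 4 are statistical guarantees. They do not provide polynomial-time algorithms, nor show that preconditioned descent succeeds at these separations.
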